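# Towards Balanced Prompts without Mean Reversion: The Exact Effect of Example Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) depends on how the pre-training prompts are assembled. He et al. (2024) found that a model pre-trained on exactly balanced binary prompts learns to count labels and to predict against the majority, which they call mean reversion. This paper asks whether the effect is forced by the examples in a prompt or only by their order. In the same Gaussian mixture model, we measure the total next-token loss that a model can save by departing from the i.i.d. Bayes predictor, and we minimize this saving over all orderings of the same $n$ examples.

Every ordering that uses only the labels leaves a saving of order at least $\log n$. Orderings that also use the inputs do much better, and we find their exact limit. If the prior variance of the class means is of order $n^{-\gamma}$ with $\gamma<3/2$, which includes every fixed nondegenerate prior, the least saving tends to zero. If $\gamma>3/2$, it tends to $\frac12(\kappa-1-\log\kappa)>0$, where $\kappa$ is the fraction of label variance explained by the input. For a known task whose labels are correct with probability $p$, the limit acquires the further term $\log\frac{p}{2p-1}$.

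## 1 Introduction

Large language models can perform a new task after reading a few labelled examples (Brown et al., 2020). Transformers trained from scratch on synthetic prompts develop the same ability (Garg et al., 2022). Empirically, the predictions are sensitive to the label frequencies in the prompt (Zhao et al., 2021) and to the order of the examples (Lu et al., 2021). Order matters even when the demonstrations are class-balanced (Guo and Yuan, 2026).

Theoretically, one line of work treats the pre-trained model as the Bayes predictor for its pre-training distribution (Xie et al., 2021; Lin and Lee, 2024). He et al. (2024) apply this view to binary Gaussian mixtures. They show that if pre-training prompts have a fixed fraction of positive labels, uniformly shuffled, then the label count overrides the input when the last label is predicted. The issue does not arise when only a separately chosen query is scored, as in Yoon and Yun (2026). It does arise in next-token training on a balanced set, where every label is a target.

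A second line of work studies the predictability caused by forced balance. Blackwell and Hodges (1957) find the balanced allocation that minimizes an observer's number of correct guesses. Efron (1971) introduces the biased coin design, and Diaconis and Graham (1981) analyze card guessing with feedback. Recently, McNulty and Raban (2026) derive a sampler that solves an entropy-regularized trade-off between balance and predictability. In these results, the observer has no input that is informative about the next label. In ICL there is such an input, so an ordering can move the label count by choosing which inputs to show. To our knowledge, the power of this extra control has not been determined.

This leads to our question: **Can the examples of an exactly balanced prompt be ordered so that a model gains nothing by counting?**

No example may be added, removed or relabelled. We define the *counting gain* of an ordering as the excess next-token loss of the i.i.d. Bayes predictor over the best predictor for that ordering. The loss is summed over the whole prompt, so even a bounded gain is a strong conclusion.

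The main difficulty is that an ordering may depend on all the examples at once, while the predictor reads them one at a time. We handle this by turning the optimization over orderings into an optimization over sequential ways of choosing inputs (**Lemma 1**). Our results are as follows.

- Orderings based on the labels alone have gain $\Omega(\log n)$ (**Proposition 1**).
- If the prior variance of the class means is polynomially larger than $n^{-3/2}$, the least gain tends to zero (**Theorem 1**).
- If it is polynomially smaller, the least gain tends to an explicit positive constant (**Theorem 2**).
- For a known task, label noise adds a second explicit constant (**Theorem 3**).

The location of the transition is unexpected. On ordinary prompts, the examples stop influencing the predictor once the prior variance falls below $1/n$. A suitable ordering can still exploit their influence down to $n^{-3/2}$.

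## 2 Counting Analysis with Balanced Examples

Section 2.1 introduces the data model. Section 2.2 defines the counting gain, gives its variational form, and treats orderings that ignore the inputs.

### 2.1 Setups

We use the model of He et al. (2024), with equal class variances normalized to one.

**Assumption 1 (Examples).** Given a task $\theta=(\theta_+,\theta_-)\in\mathbb R^d\times\mathbb R^d$, an example $(x,y)$ has the following law $P_\theta$. The label $y$ is uniform on $\{-1,+1\}$. The input is drawn from $N(\theta_y,I)$ with probability $p$ and from $N(\theta_{-y},I)$ otherwise. We take $p=1$ except in Theorem 3.

**Assumption 2 (Tasks).** The means $\theta_\pm\sim N(\pm\theta_M,\sigma_M^2I)$ are independent, with $\theta_M\ne0$ and $\sigma_M^2=c_Mn^{-\gamma}$. The parameters $d$, $\theta_M$, $c_M>0$ and $\gamma\in[0,\infty]$ are fixed. The value $\gamma=0$ gives a fixed prior, and $\gamma=\infty$ means $\sigma_M=0$.

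**Assumption 3 (Balanced prompts).** The length $n$ is even. Given $\theta$, draw $n/2$ examples independently from each of $P_\theta(\cdot\mid y=+1)$ and $P_\theta(\cdot\mid y=-1)$. Their unordered collection is the *pool*. An *ordering* is any randomized rule that sees the pool and lists it as a prompt $((x_t,y_t))_{t\le n}$.

We identify an ordering with the law $Q$ of its prompt. For any law $H$ of prompts, $H^\circ$ denotes the law of the unordered collection. All orderings share the same $Q^\circ$. We write $S_t=y_1+\dots+y_t$.

Our baseline is the law $P$ of a prompt whose examples are i.i.d. from $P_\theta$ given $\theta$. This is the independent case with positive-label probability $1/2$, which He et al. contrast with exact balance. Let $P_t$ be the conditional law under $P$ of $y_t$, given $x_t$ and the earlier examples.

For $p=1$, let $\lambda=\sigma_M^{-2}$ and let $n_\pm$ count the labels before time $t$. The log-odds of $P_t$ are

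$$
\ell_t(x)=\frac d2\log\frac{v_-}{v_+}-\frac{\|x-\hat\theta_+\|^2}{2v_+}+\frac{\|x-\hat\theta_-\|^2}{2v_-},\tag{1}
$$

where

$$
\hat\theta_\pm=\frac{\pm\lambda\theta_M+\sum_{i<t,\;y_i=\pm1}x_i}{\lambda+n_\pm},\qquad v_\pm=1+\frac1{\lambda+n_\pm}.
$$

This is the predictor in Lemma 2 of He et al., with the label frequency known. When $\sigma_M=0$, we have $\hat\theta_\pm=\pm\theta_M$ and $v_\pm=1$.

Finally, put $m_\theta(x)=\mathbb E_\theta[y\mid x]$ and $\kappa(\theta)=\mathbb E_\theta\, m_\theta(x)^2$. At the central task $(\theta_M,-\theta_M)$, these become

$$
m(x)=(2p-1)\tanh\langle\theta_M,x\rangle,\qquad 
\kappa=(2p-1)^2\,\mathbb E\tanh^2\!\big(\|\theta_M\|^2+\|\theta_M\|\zeta\big),\tag{2}
$$

with $\zeta\sim N(0,1)$. For $p>1/2$ we have $0<\kappa<1$.

### 2.2 Counting Gain and Label-Based Orderings

**Counting gain.** For a law $Q$ of prompts, let $Q_t$ be the conditional law of $y_t$ given $x_t$ and the earlier examples. These conditionals minimize the expected cross-entropy on the labels, so they describe the ideal model pre-trained on $Q$. For the uniform shuffle, the odds of $Q_t$ are those of $P_t$ multiplied by $(n/2-n_+)/(n/2-n_-)$. This factor is mean reversion.

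**Definition 1.** The counting gain and its least value are

$$
G(Q)=\sum_{t=1}^n\mathbb E_Q\,\mathrm{KL}(Q_t\|P_t),\qquad G_n^*=\inf_{\text{orderings }Q}G(Q).
$$

Thus $G(Q)$ is the number of nats per prompt that the ideal model saves over the predictor $(P_t)$. It includes every way of exploiting the balance or the order.

**Variational form.** Call a law $H$ of prompts *honest* if $G(H)=0$. Under an honest law, each input may be chosen in any way from the past, and its label is then drawn from $P_t$. Honest prompts need not be balanced.

**Lemma 1.** *The honest laws form a convex set. For every law $Q$ of prompts,*

$$
G(Q)=\min_{H\text{ honest}}\mathrm{KL}(Q\|H).
$$

*Moreover,*

$$
G_n^*=\inf_{H\text{ honest}}\mathrm{KL}(Q^\circ\|H^\circ).
$$

The proof is in Appendix B.1. By Lemma 1, we should look for an honest process whose output resembles a balanced pool once its order is forgotten.

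**Label-based orderings.** Call an ordering *label-based* if it draws a balanced label sequence independently of the pool and then fills the positions of each class in uniformly random order. Examples are the uniform shuffle, alternation, permuted blocks and the Blackwell–Hodges design.

**Proposition 1.** *Let $\Lambda_n=\log\big(2^n/\binom n{n/2}\big)=\frac12\log n+O(1)$. Every label-based ordering satisfies*

$$
G(Q)\ge\big(1-\mathbb E\kappa(\theta)\big)\Lambda_n .
$$

*The uniform shuffle satisfies $G(Q)\le\Lambda_n$.*

The proof is in Appendix B.2. Since $\mathbb E\kappa(\theta)$ stays bounded away from one, no design of the label sequence improves on the shuffle by more than a constant factor.

## 3 Optimal Ordering in Different Pre-training Scenarios

We now allow the ordering to use the inputs. All limits are taken along even $n$.

**Learnable tasks.** The first result covers every fixed prior with $\sigma_M>0$, including the prior used in the simulations of He et al.

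**Theorem 1 (Vanishing gain).** *Under Assumptions 1–3, if $0\le\gamma<3/2$, then $G_n^*\to0$.*

The proof is in Appendix B.3. It builds a nearly honest process that is i.i.d. until $o(n)$ positions remain. Suppose there is then a surplus of positive labels. The process continues in four steps.

1. It shows a run of inputs from the positive side of the decision boundary. Both estimated class means move toward that side, so the predictor (1) begins to lean negative.
2. It shows a long block with just the excess of negative labels that the predictor now expects.
3. It shows a run from the negative side, which cancels the first run in the unordered collection.
4. It closes the count with a short run of inputs whose labels are almost certain.

We then show that the resulting collection is close to a balanced pool. The count still determines the last label, but the i.i.d. predictor reads that label from its input almost equally well.

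**Dominant pre-training knowledge.** When the prior is too concentrated for the predictor to be moved in this way, a positive gain remains.

**Theorem 2 (Irreducible gain).** *Under Assumptions 1–3, if $3/2<\gamma\le\infty$, then*

$$
G_n^*\longrightarrow\tfrac12(\kappa-1-\log\kappa).
$$

The proof is in Appendix B.4. The obstruction is the residual $\sum_t(y_t-m(x_t))$, which does not depend on the order. Honest labels on typical inputs give it variance about $(1-\kappa)n$. In a balanced pool it equals $-\sum_tm(x_t)$, whose variance is only about $\kappa(1-\kappa)n$. The constant in Theorem 2 is the relative entropy between the two Gaussian limits. The matching upper bound shows that every other trace of balance can be hidden.

For $1<\gamma<3/2$, convexity shows that the relative entropy of $P$ from its counterpart with $\sigma_M=0$ is at most $nd\sigma_M^2/2\to0$. The two models are therefore indistinguishable on an i.i.d. prompt, in agreement with the threshold in Proposition 2 of He et al. Their least counting gains nevertheless have different limits.

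The exponent has a simple explanation. For $\gamma>1$, a long one-sided run can shift the log-odds by nearly $n\sigma_M^2$. Over the prompt, this changes nearly $n^2\sigma_M^2$ labels. The surplus to be removed has size $\sqrt n$.

**Label noise.** With noisy labels, no input makes its label almost certain. Closing the count exactly then has a separate cost.

**Theorem 3 (Label noise).** *Under Assumptions 1–3, let $\sigma_M=0$ and $1/2<p\le1$, and let $\kappa$ be as in (2). Then*

$$
G_n^*\longrightarrow\tfrac12(\kappa-1-\log\kappa)+\log\frac p{2p-1}.
$$

The proof is also in Appendix B.4. The number $(2p-1)/p$ is the limiting probability of exact balance in Efron's design with bias $p$. The two terms come from different scales. The first concerns fluctuations of size $\sqrt n$ across the prompt, and the second concerns its last few labels.

## 4 Conclusion

We determined how much of the reward for counting survives the best ordering of an exactly balanced prompt. For any fixed nondegenerate prior, ordering reduces it from order $\log n$ to $o(1)$. For sufficiently concentrated priors, an explicit positive constant remains.

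These results concern the population loss on the pre-training distribution. They do not determine how a trained transformer behaves on prompts that pre-training never produces. Our orderings are defined as conditional laws, and we do not give an efficient algorithm to sample them. The critical case $\gamma=3/2$ remains open, as does the case of a baseline that must also learn the label frequency.

# Appendix

Appendix A develops the construction shared by all the upper bounds. Appendix B proves the results of the main text. The proof of Lemma 1 does not use Appendix A.

Throughout, $K$ denotes a deterministic quantity of the form $C(\log n)^C$, which may change from line to line. Constants may depend on the fixed parameters and on the partition chosen below, but never on the realized task or prompt. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-A})$ for every $A$.

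## A Technical Tools

### A.1 From approximate constructions to exact orderings

In the next lemma, $Q^\circ$ and $\tilde H^\circ$ are joint laws of the task and the pool. The gain $G(\tilde H)$ refers to the prompt marginal.

**Lemma 2.** *Let $\tilde H$ be a joint law of a task and a prompt, with $G(\tilde H)\le n^{-c}$ for a constant $c>0$. Suppose that $\tilde H^\circ\ge w\,1_{\mathcal E}\,Q^\circ$ as measures, where $Q^\circ(\mathcal E^c)=o(1/\log n)$ and $1/K\le w\le e^K$ on $\mathcal E$. Then*

$$
G_n^*\le\mathbb E_{Q^\circ}\big[1_{\mathcal E}\log(1/w)\big]+o(1).
$$

*Proof.* By Lemma 1 and Pinsker's inequality, some honest $H$ is within total variation $\delta=n^{-c/2}$ of the prompt marginal of $\tilde H$. Attach a task to $H$ using the conditional law of the task given the prompt under $\tilde H$. This preserves the total variation distance.

Let $\varrho$ be the density of the part of $H^\circ$ that is absolutely continuous with respect to $Q^\circ$. Then $\mathbb E_{Q^\circ}[1_{\mathcal E}(w-\varrho)_+]\le\delta$. Put $\mathcal E'=\mathcal E\cap\{\varrho\ge w-\sqrt\delta\}$. Markov's inequality gives $Q^\circ(\mathcal E\setminus\mathcal E')\le\sqrt\delta$. On $\mathcal E'$ we have $\varrho\ge(1-K\sqrt\delta)w$.

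The mixture $H'=(1-1/n)H+P/n$ is honest. Also $P^\circ\ge P(S_n=0)\,Q^\circ\ge Q^\circ/n$. The corresponding density of $H'^\circ$ is therefore at least $(1-o(1))w$ on $\mathcal E'$, and at least $n^{-2}$ everywhere. Hence

$$
\mathrm{KL}(Q^\circ\|H'^\circ)\le\mathbb E_{Q^\circ}[1_{\mathcal E'}\log(1/w)]+2\log n\cdot Q^\circ(\mathcal E'^c)+o(1).
$$

The middle term is $o(1)$. Replacing $\mathcal E'$ by $\mathcal E$ in the first term changes it by at most $K\sqrt\delta$. Forgetting the task can only decrease relative entropy, so Lemma 1 finishes the proof. ∎

### A.2 Closing the count

For $b\in(1/2,1]$, let $Z$ be the following chain on $\{0,1,\dots\}$. From $0$ it moves to $1$. From any other state it moves down with probability $b$ and up otherwise. This is the imbalance in Efron's (1971) design, and the limit in part (a) below is his. Put $\rho_j=\Pr(Z_j=0\mid Z_0=0)$.

**Lemma 3.**

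*(a) For even $j$, $\rho_j\ge2-1/b$. Moreover $\rho_j\to2-1/b$ along even $j$.*

*(b) If $Z_0\equiv T\pmod2$ and $Z_0\le(2b-1)T/2$, then*

$$
\Pr(Z_T=0)\ge(2-1/b)\big(1-e^{-(2b-1)^2T/8}\big).
$$

*(c) Consider an adapted $\pm1$ walk that starts at an even integer and has conditional step probabilities in $[1-b,b]$. After an even number $j$ of steps, it is at zero with probability at most $\rho_j$.*

*Proof.* Detailed balance gives stationary mass $(2b-1)/(2b)$ at zero. The stationary law of the two-step chain on the even states therefore has mass $2-1/b$ at zero. The limit in (a) follows from convergence to this law.

Two copies of $Z$ with the same parity remain ordered when driven by the same uniform variables. Comparing the copy started at zero with a stationary copy gives the inequality in (a).

For (b), Hoeffding's inequality shows that $Z$ hits zero by time $T$ with probability at least $1-e^{-(2b-1)^2T/8}$. The remaining time is even, so (a) applies from the hitting time.

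For (c), the absolute value of the walk moves down with conditional probability at most $b$. The same coupling keeps it at or above the copy of $Z$ started at zero. ∎

### A.3 A general construction

**Types.** Given $\theta$, put

$$
\Delta=\|\theta_+-\theta_-\|,\qquad e=\frac{\theta_+-\theta_-}\Delta,\qquad u(x)=\Big\langle x-\frac{\theta_++\theta_-}2,\;e\Big\rangle .
$$

For $p=1$, we have $u\mid y\sim N(y\Delta/2,1)$, and the log-odds under $P_\theta$ are $\Delta u$.

Fix $a>0$ and a finite partition of the $u$-axis into intervals, called *cells*. We require the partition to be symmetric, to have $0$ as an endpoint, and to have extreme cells $\{u<-a\}$ and $\{u>a\}$. The *type* $\omega$ of an example is its pair (cell, label). Write

$$
f_\omega=P_\theta(\omega),\qquad \|z\|_f^2=\sum_\omega\frac{z_\omega^2}{f_\omega},\qquad S(z)=\sum_\omega z_\omega y_\omega,\qquad b=P_\theta(y=+1\mid u>a).
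$$

For a function $g$ of the type, $fg$ denotes the vector $(f_\omega g_\omega)_\omega$. When $p=1$, the odds on $\{u>a\}$ are at least $e^{a\Delta}$, so

$$
2-1/b\ge1-e^{-a\Delta}.\tag{3}
$$

**Regular tasks.** Call $\theta$ *regular* if $(\log n)^{-2}\le\Delta\le C_0\sqrt{\log\log n}$. We have $\theta_+-\theta_-\sim N(2\theta_M,2\sigma_M^2I)$, where $\theta_M\neq0$ and $\sigma_M$ is bounded. Thus the law of $\Delta$ has a density on $[0,\|\theta_M\|]$ that is bounded uniformly in $n$, and it has a uniform Gaussian upper tail.

For a large constant $C_0$, a task is therefore irregular with probability $O((\log n)^{-2})$. For regular tasks, the Gaussian density and (3) give $\min_\omega f_\omega\ge1/K$ and $2b-1\ge1/K$. In the setting of Theorem 3, both quantities are positive constants.

**The process $\tilde H$.** Fix $\epsilon\in(0,1/40]$, and put $r=\lfloor n^{1-4\epsilon}\rfloor$ and $T=\lfloor n^{1/2-\epsilon}\rfloor$.

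Draw $\theta$ from the prior, and then draw $n-r$ examples i.i.d. from $P_\theta$. Let $s=S_{n-r}$. If $\theta$ is irregular or $|s|>2\sqrt n\log n$, draw the remaining examples from $P_\theta$ as well. We call this the *idle case*. Otherwise, run two further stages.

- *Steering.* Draw $r-T$ independent examples whose laws depend only on $(\theta,s)$. Each law has a density with respect to $P_\theta$ that is a function of the type and is at most $2$.
- *Closing.* Draw $T$ examples. Use $P_\theta(\cdot\mid u<-a)$ when the current label sum is positive, and $P_\theta(\cdot\mid u>a)$ otherwise.

The steering laws are specified in Appendix B. They will satisfy

$$
\mathbb E[\text{type counts of the steering stage}\mid\theta,s]=(r-T)f-s\,fg+O(K\sqrt r).\tag{4}
$$

Here $g$ is a function of the type that may depend on $\theta$ but not on $s$, and

$$
|g|\le K,\qquad \sum_\omega f_\omega g_\omega=0,\qquad S(fg)=1 .
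$$

Put $\tau^2=\sum_\omega f_\omega g_\omega^2$. By Cauchy–Schwarz, $1\le\tau\le K$.

For a pool with type counts $N$, put $W=\sum_\omega g_\omega N_\omega$. Define

$$
\mathcal E=\{\theta\text{ is regular and }\|N-nf\|_f\le\sqrt n\log n\}.
$$

For regular $\theta$, Bernstein's inequality shows that the second condition holds w.o.p. under $P$. It then holds w.o.p. under $Q^\circ$, because $P(S_n=0)\ge1/n$. In particular, $Q^\circ(\mathcal E^c)=o(1/\log n)$.

**Lemma 4.** *If (4) holds, then $\tilde H^\circ\ge w\,1_{\mathcal E}\,Q^\circ$, where, with a uniform $o(1)$,*

$$
w=(1-o(1))\,\frac{2-1/b}\tau\,\exp\Big(\frac{W^2}{2\tau^2n}\Big).
$$

*Moreover, $1/K\le w\le e^K$ on $\mathcal E$.*

*Proof.* Given $\theta$ and the sequence of types, the examples are independent with laws $P_\theta(\cdot\mid\omega)$. This holds under $\tilde H$ and under the uniform shuffle. It therefore suffices to compare the probabilities of a balanced count vector $N$, given $\theta$. Fix $(\theta,N)$ in $\mathcal E$.

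Call $s$ *admissible* if $s\equiv n-r\pmod 2$ and $|s|\le2\sqrt n\log n$. Fix an admissible $s$. By (4) and Hoeffding's inequality, the steering counts are $(r-T)f-sfg+O(K\sqrt r)$ w.o.p. On that event, the label sum before closing is $O(K\sqrt r)=o((2b-1)T)$, and it has the parity of $T$.

During closing, $|S_t|$ follows the chain of Lemma 3. Let $B$ be the type counts of the last $r$ examples. By Lemma 3(b), with probability at least $(1-o(1))(2-1/b)$,

$$
S(B)=-s,\qquad\|B-rf+sfg\|_f\le KT.\tag{5}
$$

Let $\mathrm M_\nu$ be the multinomial mass function with $\nu$ trials and probabilities $f$, and let $J$ be the number of types. For $\nu\in\{n,n-r\}$ and any count vector $A$ of total $\nu$ with $\|A-\nu f\|_f\le K\sqrt n$, Stirling's formula gives

$$
\mathrm M_\nu(A)=(2\pi\nu)^{-(J-1)/2}\Big(\prod_\omega f_\omega\Big)^{-1/2}\exp\Big(-\frac{\|A-\nu f\|_f^2}{2\nu}+O\big(K/\sqrt n\big)\Big).
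$$

Suppose $B$ satisfies (5). Then $A=N-B$ has total $n-r$ and label sum $s$, and

$$
A-(n-r)f=(N-nf)+sfg+O(KT).
$$

In particular, its entries are positive for large $n$. The $f$-inner product of $N-nf$ with $fg$ is $W$, and $\|fg\|_f=\tau$. Since $KT/\sqrt n\to0$ and $Kr/n\to0$, we obtain

$$
\mathrm M_{n-r}(N-B)=(1+o(1))\,\mathrm M_n(N)\exp\Big(-\frac{sW}n-\frac{s^2\tau^2}{2n}\Big).
$$

The law of $B$ depends on the first $n-r$ examples only through $s$. Summing first over $B$ satisfying (5), and then over $s$, gives

$$
\tilde H(N\mid\theta)\ge(1-o(1))(2-1/b)\,\mathrm M_n(N)\sum_{s\text{ admissible}}\exp\Big(-\frac{sW}n-\frac{s^2\tau^2}{2n}\Big).
$$

By Cauchy–Schwarz, $|W|\le\tau\sqrt n\log n$. The centre $-W/\tau^2$ of this Gaussian sum is thus at distance at least $\sqrt n\log n$ from $\pm2\sqrt n\log n$. The sum has spacing two, so it equals

$$
(1+o(1))\frac{\sqrt{2\pi n}}{2\tau}\exp\Big(\frac{W^2}{2\tau^2n}\Big).
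$$

Finally, $\mathrm M_n(N)=P(S_n=0)\,Q^\circ(N\mid\theta)$ and $P(S_n=0)=(2+o(1))/\sqrt{2\pi n}$. This gives the formula for $w$. The bounds on $w$ follow from those on $b$, $\tau$ and $W$. ∎

### A.4 The predictor along the construction

Here we take $p=1$ and $\sigma_M>0$. Let $\tilde\ell_t$ be the log-odds of $y_t$ under $\tilde H$, given $\theta$, $x_t$ and the earlier examples.

The first $n-r$ examples have the same law under $\tilde H$ as under $P$, so they contribute nothing to $G(\tilde H)$. Two Bernoulli laws whose log-odds differ by $z$ have relative entropy at most $z^2/8$. By convexity of relative entropy,

$$
G(\tilde H)\le\frac18\sum_{t>n-r}\mathbb E\big(\ell_t(x_t)-\tilde\ell_t\big)^2.\tag{6}
$$

Every example has conditional density at most $K$ with respect to $P_\theta$. The differences in (6) therefore have polynomially bounded fourth moments. By Cauchy–Schwarz, it suffices to bound them w.o.p.

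Put $D=\lambda+n/2$. Let $\Gamma_\pm(t)$ be the sum, over steering steps $i<t$, of the conditional mean of $(x_i-\theta_\pm)1\{y_i=\pm1\}$ given $(\theta,s)$. In the idle case, $\Gamma_\pm=0$.

**Lemma 5.** *W.o.p., for all $t>n-r$,*

$$
\hat\theta_\pm-\theta_\pm=\frac{\Gamma_\pm(t)}D\big(1+O(r/n)\big)+O(K/\sqrt n).\tag{7}
$$

*On the same event, whenever $\hat\theta_\pm=\theta_\pm+he+\delta_\pm$ with $|h|,\|\delta_\pm\|\le1$,*

$$
\big|\ell_t(x_t)-\Delta(u(x_t)-h)\big|\le K\big(\|\delta_+\|+\|\delta_-\|+1/n\big).\tag{8}
$$

*Proof.* By definition,

$$
(\lambda+n_\pm)(\hat\theta_\pm-\theta_\pm)=\lambda(\pm\theta_M-\theta_\pm)+\sum_{i<t}(x_i-\theta_\pm)1\{y_i=\pm1\}.
$$

The first term is $O(K\sqrt\lambda)$ w.o.p. Subtract from each summand its conditional mean given $\theta$ and the past. The result is a martingale whose increments are conditionally sub-Gaussian with parameter at most $K$. It is therefore $O(K\sqrt n)$ at all times, w.o.p.

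The conditional means vanish for examples drawn from $P_\theta$. They total $\Gamma_\pm(t)$ over the steering stage and $O(KT)$ over the closing stage. Also $\lambda+n_\pm=D+O(r)$ w.o.p. for all $t>n-r$. Dividing proves (7).

W.o.p., $\|x_t-\theta_\pm\|\le K$ for all $t$. Replacing $v_\pm$ by $1$ in (1) then costs $O(K/n)$. Deleting $\delta_\pm$ costs $O(K(\|\delta_+\|+\|\delta_-\|))$. What remains is $\Delta u(x_t-he)=\Delta(u(x_t)-h)$, which proves (8). ∎

## B Proofs

### B.1 Proof of Lemma 1

We use the factorization of a sequential law into input and label kernels, known in information theory as causal conditioning (Kramer, 1998).

A law $H$ is honest exactly when

$$
\mathbb E_H\big[(1\{y_t=+1\}-P_t(+1))\,F\big]=0
$$

for every $t$ and every bounded function $F$ of $x_t$ and the earlier examples. These constraints are linear in $H$, so the honest laws form a convex set.

For honest $H$, the chain rule writes $\mathrm{KL}(Q\|H)$ as $G(Q)$ plus the expected relative entropies between the conditional laws of the inputs. The latter terms are nonnegative. They vanish when $H$ uses the input kernels of $Q$. This proves the first identity.

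For any ordering $Q$, data processing gives $\mathrm{KL}(Q\|H)\ge\mathrm{KL}(Q^\circ\|H^\circ)$. Conversely, suppose $H$ is honest and $\mathrm{KL}(Q^\circ\|H^\circ)<\infty$. Order the pool according to the conditional law, under $H$, of the prompt given its pool. For this ordering, $\mathrm{KL}(Q\|H)=\mathrm{KL}(Q^\circ\|H^\circ)$. This proves the second identity. ∎

### B.2 Proof of Proposition 1

For $|z|\le1$, let

$$
\psi(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.
$$

The series shows that $\psi(zz')\le z'^2\psi(z)$ for $|z'|\le1$.

Let $Q$ be label-based, and let $z_t$ be the conditional mean of $y_t$ given the earlier examples. It depends only on the earlier labels. The law of the task and the inputs given all the labels is the same under $Q$ and $P$. Consequently, the posterior $\Pi_t$ of $\theta$ given the earlier examples is the same under both laws. For the same reason, the conditional laws of $(x_t,y_t)$ under $Q$ and $P$ have relative entropy $\psi(z_t)$.

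By the chain rule, $\psi(z_t)$ is the sum of two terms. One is the conditional expectation of $\mathrm{KL}(Q_t\|P_t)$. The other is the relative entropy between the conditional laws of $x_t$.

Given $\theta$, those two input laws have density ratio $1+z_tm_\theta(x)$. Also, $m_\theta(x)$ is symmetrically distributed under $P_\theta$. By convexity, the input term is at most

$$
\int\mathbb E_\theta\,\psi(z_tm_\theta(x))\,d\Pi_t(\theta)\le\psi(z_t)\int\kappa(\theta)\,d\Pi_t(\theta).
$$

The labels are independent of $\theta$, so the right side has expectation $\mathbb E\psi(z_t)\,\mathbb E\kappa(\theta)$. Hence

$$
G(Q)\ge(1-\mathbb E\kappa(\theta))\sum_t\mathbb E\psi(z_t).
$$

The last sum is the relative entropy of the label sequence from the uniform law on $\{\pm1\}^n$. It is at least $\Lambda_n$, because the sequence is balanced.

The uniform shuffle is $P(\cdot\mid S_n=0)$. For it, Lemma 1 gives $G(Q)\le\mathrm{KL}(Q\|P)=\Lambda_n$. ∎

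### B.3 Proof of Theorem 1

Take $\epsilon=(3/2-\max\{\gamma,1\})/20$, so that $D=O(n^{3/2-20\epsilon})$. Use the four cells with endpoints $-a,0,a$. Let $\phi$ be the standard normal density. For regular $\theta$ and admissible $s$, set

$$
\beta=\log\frac{r-s}{r+s},\qquad h=-\frac\beta\Delta,\qquad k=\Big\lfloor\frac{D|h|}{\phi(\Delta/2)}\Big\rfloor .
$$

Regularity gives $1/\Delta\le K$ and $1/\phi(\Delta/2)\le K$. Therefore

$$
|h|\le K\sqrt n/r\le Kn^{-1/2+4\epsilon},\qquad 2k+T\le Kn^{1-16\epsilon}=o(r).\tag{9}
$$

The steering stage has three blocks. If $h=0$, the first and third are empty.

- **Block I.** Draw $k$ examples from $P_\theta(\cdot\mid hu>0)$.
- **Block II.** Draw $r-T-2k$ examples with density $1-sy/r$ with respect to $P_\theta$.
- **Block III.** Draw $k$ examples from $P_\theta(\cdot\mid hu<0)$.

**The pool.** Since $P_\theta(u>0)=1/2$, Blocks I and III together have expected counts $2kf$. The expected steering counts are thus

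$$
(r-T)f-s\,fy+\frac{s(2k+T)}r\,fy .
$$

By (9), the last term is $O(Kn^{1/2-12\epsilon})=O(K\sqrt r)$. So (4) holds with $g=y$. For this choice $\tau=1$, and $W=0$ on every balanced pool. Lemma 4 gives $w=(1-o(1))(2-1/b)$.

**The predictor.** In Block II, $\tilde\ell_t=\Delta u+\beta=\Delta(u-h)$. Everywhere else, $\tilde\ell_t=\Delta u$, because conditioning on the input does not change the law of the label given the input.

For $\zeta\sim N(0,1)$ and either class,

$$
\mathbb E_\theta\big[(x-\theta_\pm)1\{y=\pm1\}\mid u>0\big]=\mathbb E\big[\zeta\,1\{\zeta>\mp\Delta/2\}\big]\,e=\phi(\Delta/2)\,e .
$$

Conditioning on $u<0$ gives the opposite vector. In Block II the corresponding mean is zero. Hence $\|\Gamma_\pm(t)\|\le D|h|$ at all times, and $\Gamma_\pm(t)=(Dh+O(1))e$ throughout Block II.

By (9), $|h|r/n\le K/\sqrt n$. So (7) gives $\hat\theta_\pm=\theta_\pm+he+O(K/\sqrt n)$ in Block II. Then (8) gives $|\ell_t(x_t)-\tilde\ell_t|\le K/\sqrt n$ there, w.o.p. The same bound holds in the idle case, by applying (8) with shift zero.

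In Blocks I and III and during closing, we again apply (8) with shift zero. This gives $|\ell_t(x_t)-\tilde\ell_t|\le Kn^{-1/2+4\epsilon}$, w.o.p. Substituting these bounds into (6) and using (9),

$$
G(\tilde H)\le K\Big(\frac rn+n^{1-16\epsilon}\,n^{-1+8\epsilon}\Big)\le Kn^{-4\epsilon}.
$$

**Conclusion.** Lemma 2, inequality (3) and the bound on the density of $\Delta$ give

$$
\limsup_nG_n^*\le\limsup_n\mathbb E\log\frac1{1-e^{-a\Delta}}\le C\int_0^\infty\log\frac1{1-e^{-az}}\,dz+\log\frac1{1-e^{-a\|\theta_M\|}},
$$

where $C$ does not depend on $a$. The integral is a constant multiple of $1/a$. Letting $a\to\infty$ proves the theorem. ∎

### B.4 Proofs of Theorems 2 and 3

We treat both theorems together. The additional term in Theorem 3 vanishes when $p=1$.

**Upper bound.** Take $\epsilon=1/40$ and any partition as in Appendix A.3. Put

$$
\bar m=\mathbb E_\theta[y\mid\text{cell}],\qquad \bar\kappa=\mathbb E_\theta\,\bar m^2,\qquad g=\bar m/\bar\kappa .
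$$

For regular tasks, $\bar\kappa\ge P_\theta(u>a)(2b-1)^2\ge1/K$. Thus $|g|\le K$. Also $\mathbb E_\theta g=0$, $\mathbb E_\theta[gy]=1$ and $\tau^2=1/\bar\kappa$.

Draw every steering example with density $1-sg/r$ with respect to $P_\theta$. This density lies in $[0,2]$ for large $n$. Condition (4) holds, because $|s|T/r\le K\sqrt r$.

The steering and closing densities depend only on the input. Hence every label has conditional law $P_\theta(y\mid x)$. If $\sigma_M=0$, this makes $\tilde H$ honest. Otherwise, $\|\Gamma_\pm(t)\|\le K|s|\le K\sqrt n$, and (6)–(8) with shift zero give $G(\tilde H)\le Kr/n$. In both cases, Lemmas 2 and 4 apply, with

$$
\log\frac1w=-\log(2-1/b)-\frac12\log\bar\kappa-\frac{\big(\sum_t\bar m(x_t)\big)^2}{2\bar\kappa n}+o(1).
$$

Since $\mathbb E_\theta\bar m=0$ and $\mathbb E_\theta[\bar my]=\bar\kappa$, we have $\mathbb E_\theta[\bar m\mid y]=\bar\kappa y$. In a balanced pool, given $\theta$, the sum $\sum_t\bar m(x_t)$ therefore has mean zero and variance $n\bar\kappa(1-\bar\kappa)$.

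In the present regime, $|\Delta-2\|\theta_M\||\le n^{-1/2}$ w.o.p., so $\mathcal E$ holds w.o.p. The quantities $b$ and $\bar\kappa$ are continuous functions of $\Delta$. Evaluating them at the central task, we obtain

$$
\limsup_nG_n^*\le-\log(2-1/b)+\tfrac12(\bar\kappa-1-\log\bar\kappa).
$$

Now let $a\to\infty$, and let the lengths of the bounded cells tend to zero. Then $b\to p$ and $\bar\kappa\to\kappa$. This is the required upper bound.

**Lower bound.** We use two standard facts.

- *Martingale central limit theorem* (Hall and Heyde, 1980). Suppose a martingale difference array satisfies the conditional Lindeberg condition, and its conditional variances sum to a constant $v$ in each row. Then its row sums converge in law to $N(0,v)$.
- *Donsker–Varadhan formula* (Dupuis and Ellis, 1997). On a Polish space, $\mathrm{KL}(\mu\|\nu)=\sup_F\{\mathbb E_\mu F-\log\mathbb E_\nu e^F\}$. The supremum may be taken over bounded measurable functions or over bounded continuous functions.

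For each $n$, take any ordering $Q$. By Lemma 1, choose an honest $H$ with $\mathrm{KL}(Q\|H)=G(Q)$. Fix an even integer $L$ and a number $\delta>0$, and put $v=1-\kappa+\delta$. Let $\hat m_t=2P_t(+1)-1$, and define

$$
I_t=1\Big\{\sum_{i\le t}(1-\hat m_i^2)\le vn\Big\},\qquad V=\sum_{t\le n-L}I_t(1-\hat m_t^2)\le vn .
$$

Adjoin an independent $\zeta\sim N(0,1)$ under both laws, and set

$$
R_n=\frac1{\sqrt n}\Big(\sum_{t\le n-L}I_t(y_t-\hat m_t)+\sqrt{vn-V}\,\zeta\Big).
$$

*The limit under $H$.* Reveal each $x_t$ before its label. The terms $I_t(y_t-\hat m_t)$ are then bounded martingale differences, with conditional variances $I_t(1-\hat m_t^2)$. Split $\zeta$ into $n$ independent Gaussian increments of variance $1/n$. The conditional variances of the resulting array sum to exactly $v$, and the Lindeberg condition holds. Hence $R_n\Rightarrow N(0,v)$ under $H$.

*The limit under $Q$.* If $\sigma_M=0$, then $\hat m_t=m(x_t)$. Otherwise, w.o.p. all inputs in the pool have norm at most $K$. On this event, whatever the order,

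$$
\|\hat\theta_\pm\mp\theta_M\|\le Kn/\lambda,\qquad 0\le v_\pm-1\le1/\lambda .
$$

By (1), and because $\gamma>3/2$,

$$
\sum_t|\hat m_t-m(x_t)|\le Kn^2/\lambda=o(\sqrt n).
$$

Write each input as its class mean plus Gaussian noise. The function $m$ is bounded and Lipschitz. Replacing $\theta$ by the central task therefore changes $\sum_tm(x_t)$ and $\sum_tm(x_t)^2$ by $O(n\sigma_M)=o(\sqrt n)$ in probability.

At the central task, $\mathbb E[m\mid y]=\kappa y$. Applying the law of large numbers and the central limit theorem to the two classes gives

$$
\frac1n\sum_t(1-m(x_t)^2)\to1-\kappa\ \text{ in probability},\qquad\frac1{\sqrt n}\sum_tm(x_t)\Rightarrow N(0,\kappa(1-\kappa)).
$$

So all the $I_t$ equal one with probability tending to one, and $V/n\to1-\kappa$ in probability. Since $\sum_ty_t=0$, we conclude that $R_n\Rightarrow N(0,v')$ under $Q$, where $v'=\kappa(1-\kappa)+\delta$.

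*The last $L$ labels.* Under $H$, each label has conditional probabilities in $[1-p,p]$. The variable $R_n$ depends only on $\zeta$ and the first $n-L$ examples. Lemma 3(c) with $b=p$ therefore gives, for every bounded continuous $F$,

$$
\mathbb E_H\big[e^{F(R_n)}1\{S_n=0\}\big]\le\rho_L\,\mathbb E_He^{F(R_n)}.
$$

We have $Q(S_n=0)=1$. Applying the Donsker–Varadhan formula to $Q$ and $H(\cdot\mid S_n=0)$ yields

$$
\begin{aligned}
G(Q)&\ge\mathbb E_QF(R_n)-\log\mathbb E_H\big[e^{F(R_n)}1\{S_n=0\}\big]\\
&\ge\mathbb E_QF(R_n)-\log\mathbb E_He^{F(R_n)}-\log\rho_L .
\end{aligned}
$$

Let $n\to\infty$, and then take the supremum over $F$. The sequence of orderings was arbitrary, so

$$
\liminf_nG_n^*\ge\mathrm{KL}\big(N(0,v')\,\|\,N(0,v)\big)-\log\rho_L=\frac12\Big(\frac{v'}v-1-\log\frac{v'}v\Big)-\log\rho_L .
$$

As $\delta\to0$, we have $v'/v\to\kappa$. As $L\to\infty$, Lemma 3(a) gives $\rho_L\to(2p-1)/p$. The lower bound thus matches the upper bound, which proves both theorems. ∎
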